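# A FOURTH-ROOT CONDITION FOR SPARSE SUBSPACE RECOVERY ON ARBITRARY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given points in a union of subspaces, we ask when $\ell_1$ minimization represents every vector of a $d$-dimensional subspace using only points of that subspace. Elhamifar and Vidal gave a sufficient condition in terms of principal angles. Later conditions are either exact with no known efficient test, or arbitrarily far from necessary. We give a weaker sufficient condition than theirs, which is checked by one semidefinite program. On every data set it is necessary up to a factor $\sqrt d$. For most orientations of the $N_i$ points within their subspace, the factor drops to $O(d^{1/4}\sqrt{\log N_i})$. The same factor holds when recovery is required in all orientations, as the angle condition implicitly requires. The exponent $1/4$ is sharp for our program and, under the planted clique hypothesis, for every polynomial-time test.

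***Index Terms*—** Subspace clustering, sparsity, disjoint subspaces, verifiable conditions, planted clique.

## 1. INTRODUCTION

Sparse subspace clustering (SSC) [2] segments data lying in a union of subspaces by writing each point as a combination of the others with least $\ell_1$ norm. Its analysis rests on showing that only points of the correct subspace are selected. This always happens for independent subspaces [2]. For disjoint subspaces, Elhamifar and Vidal [1] proved it for every vector of a subspace, provided that $\sqrt d$ times the cosine of the smallest principal angle is below a singular value of the normalized data.

Later work took two routes. Exact criteria are given in [3, 6, 7], but they range over all vectors of a subspace or all vertices of a polytope. Geometric sufficient conditions are given in [4] for individual points, and in [5, 6, 7] for whole subspaces. Among the conditions for whole subspaces that we know how to check in polynomial time, the weakest is the universal dual condition of [6]. It has no converse: it can fail by an arbitrary factor even for independent subspaces.

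In this paper, we give a polynomial-time condition that has a converse on arbitrary data. It is implied by independence, by the condition of [1], and by the universal dual condition. We bound its distance from the exact criterion and prove matching lower bounds on the exponent $1/4$. On an explicit family, it raises the admissible cosine from $d^{-1/2}$ to about $d^{-1/4}$.

Our program follows the verifiable conditions of compressed sensing [8, 9], and its linear part resembles the containment tests of [10]. Its analysis uses the rounding argument of [11] and the extension argument of Kadets and Snobar [12]. Related norm problems are studied in [13, 14]. Planted cliques were used in [15, 16] to show that restricted isometry is hard to certify. To our knowledge, the fourth-root converse and the matching hardness result for subspace recovery are new.

## 2. PROBLEM STATEMENT

Let $S_1,\dots,S_n$ be subspaces of $\mathbb R^D$, each spanned by its noise-free data points. We fix one of them, $S=S_i$, of dimension $d$, and usually omit the index $i$. Its $M=N_i$ points form the matrix $Y=[y_1,\dots,y_M]$, and the remaining points form $\widehat Y=[z_1,\dots,z_L]$. We write $P$ for the orthogonal projector onto $S$, $|\cdot|$ for the Euclidean norm, and $C$ for absolute constants.

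**Definition 1** *Recovery holds in $S$ if, for every $y\in S$, every solution of*
$$\min\ \|c\|_1+\|\widehat c\|_1\quad\text{subject to}\quad y=Yc+\widehat Y\widehat c \tag{1}$$
*has $\widehat c=0$.*

For a matrix $X$, let $\|x\|_X=\min\{\|c\|_1:x=Xc\}$, with value $\infty$ if there is no such $c$. Put
$$E=\{c\in\mathbb R^L:\widehat Yc\in S\},\qquad K=\{x\in S:\|x\|_{\widehat Y}\le1\},\qquad Q=\{\nu\in S:\|Y^\top\nu\|_\infty\le1\}.$$
The set $K$ is a symmetric convex body in $V=S\cap\sum_{j\ne i}S_j$. Let $m=\dim V\le d$. For independent subspaces, $m=0$. By linear programming duality, $\|x\|_Y=\max_{\nu\in Q}\nu^\top x$ on $S$.

**Definition 2** *The* recovery ratio *is $\kappa=\max_{x\in K}\|x\|_Y$. For an orthogonal map $O$ of $S$, let $\kappa(O)$ be the ratio obtained when $Y$ is replaced by $OY$, and let $\kappa^*=\max_O\kappa(O)$.*

Recovery holds if and only if $\kappa<1$ [3]. Indeed, for a feasible pair in (1), the vector $\widehat Y\widehat c$ lies in $S$ and can be rewritten in $Y$ at cost at most $\kappa\|\widehat c\|_1$. Conversely, if $\kappa\ge1$, then a maximizing $x$ costs no more in $\widehat Y$ than in $Y$.

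Let $R=\max_{x\in K}|x|$ and $1/r=\max_{\nu\in Q}|\nu|$, so that $r$ is the inradius of $\operatorname{conv}(\pm y_l)$. Then
$$\kappa(O)=\max_{x\in K,\ \nu\in Q}x^\top O\nu,\qquad \kappa^*=R/r. \tag{2}$$

Let $\theta$ be the smallest principal angle between $S$ and another subspace, and let $\Delta=\max_k|z_k|$. Let $\sigma$ be the largest value of the $d$-th singular value over the $d$-column submatrices of $Y$. Theorem 1 of [1] and the universal dual condition of [6] require, respectively,
$$\zeta:=\frac{\sqrt d\,\Delta\cos\theta}{\sigma}<1,\qquad\qquad \omega:=\max_k\|Pz_k\|_Y<1. \tag{3}$$
Since $1/r\le\sqrt d/\sigma$ and $R\le\max_k|Pz_k|\le\Delta\cos\theta$, we have both $\omega\le\zeta$ and $\kappa^*\le\zeta$. The theorem of [1] thus proves recovery in all orientations, and $\kappa^*<1$ is the exact condition for that conclusion. Our condition uses the following quantity.

**Definition 3** *The* certified ratio *$\Lambda$ is the minimum of*
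$$\max_k\|Be_k\|_1+\tfrac12\big(\|H\|_{\max}+\|q\|_1\big) \tag{4}$$
*over $B\in\mathbb R^{M\times L}$, symmetric $H\in\mathbb R^{L\times L}$ and $q\in\mathbb R_+^M$, subject to*
$$2\nu^\top(\widehat Y-YB)c\ \le\ \sum_l q_l(y_l^\top\nu)^2+c^\top Hc\qquad\text{for all }\nu\in S,\ c\in E. \tag{5}$$
*Here $\|H\|_{\max}=\max_{k,l}|H_{kl}|$. We write $\Lambda(O)$ when $Y$ is replaced by $OY$.*

In bases of $S$ and $E$, (5) is one linear matrix inequality of size at most $d+L$. The sublevel sets of (4) are bounded, and adding a small constant to $q$ and to the diagonal of $H$ makes any feasible point strictly feasible. For rational labeled data, the ellipsoid method therefore computes $\Lambda$ to any prescribed accuracy in polynomial time.

## 3. CERTIFYING RECOVERY

As in [1], we bound the cost of a vector of $S$ from above in $Y$ and from below in $\widehat Y$. Both bounds will be quadratic forms, and we control how much each one loses. We combine them in Theorem 1.

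### 3.1. Upper bound on the cost within the subspace

For a probability vector $p$, consider the operator $\Sigma_p=\sum_lp_ly_ly_l^\top$ on $S$. Every $\nu\in Q$ satisfies $\nu^\top\Sigma_p\nu\le1$. Hence, when $\Sigma_p$ is invertible,
$$\|x\|_Y^2\le x^\top\Sigma_p^{-1}x\qquad(x\in S). \tag{6}$$
Let $g$ be a standard Gaussian vector in $S$. Put $w_Y^2=\mathbb E\|g\|_Y^2$ and $\lambda=4\log(2M)$.

**Lemma 1** *There is a probability vector $p$ with $\|\Sigma_p^{-1}\|\le2\lambda/r^2$ and $\operatorname{tr}\Sigma_p^{-1}\le2\lambda w_Y^2$.*

**Proof.** If $g_1,\dots,g_M$ are centered Gaussian variables of variance at most one, Jensen's inequality gives $\exp(\mathbb E\max_l g_l^2/4)\le\sqrt2M$. Thus $\mathbb E\max_lg_l^2\le\lambda$.

For the operator norm we argue as in [11]. Since $Y$ spans $S$, semidefinite duality gives
$$\min\Big\{\|q\|_1:\ q\ge0,\ \sum_lq_ly_ly_l^\top\succeq I_S\Big\}=\max\{\operatorname{tr}X:\ X\succeq0,\ y_l^\top Xy_l\le1\ \ \forall l\},$$
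where $X$ acts on $S$. For feasible $X$ and $\nu\sim\mathcal N(0,X)$,
$$\operatorname{tr}X=\mathbb E|\nu|^2\le r^{-2}\,\mathbb E\|Y^\top\nu\|_\infty^2\le\lambda/r^2.$$
Normalizing an optimal $q$ gives $p'$ with $\|\Sigma_{p'}^{-1}\|\le\lambda/r^2$.

For the trace, let $p''$ minimize $\operatorname{tr}\Sigma_p^{-1}$, with value $\tau$. The derivative toward the $l$-th vertex of the simplex is $\tau-|\Sigma_{p''}^{-1}y_l|^2$, and it is nonnegative. So for $\nu=\Sigma_{p''}^{-1}g$, each $y_l^\top\nu$ has variance at most $\tau$. It follows that
$$\tau=\mathbb E\,\nu^\top g\le\mathbb E\big[\|Y^\top\nu\|_\infty\|g\|_Y\big]\le\sqrt{\lambda\tau}\,w_Y .$$
Hence $\tau\le\lambda w_Y^2$. Take $p=(p'+p'')/2$. ∎

### 3.2. Lower bound on the cost outside the subspace

Suppose that $m\ge1$. The lower bound in [1] applies Hölder's inequality to the columns of $\widehat Y$. Only the restriction of $\widehat Y$ to $E$ matters, however, so we may first replace these columns by better ones. The next lemma is the Kadets–Snobar argument [12].

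**Lemma 2** *There is a linear map $F:\mathbb R^L\to V$ with $F=\widehat Y$ on $E$ and $Fe_k\in\sqrt m\,K$ for all $k$.*

**Proof.** Give $V$ the inner product $\langle\cdot,\cdot\rangle$ whose unit ball is the ellipsoid of largest volume in $K$. John's theorem [17] provides unit vectors $u_a$ and weights $\alpha_a>0$ such that
$$\sum_a\alpha_a=m,\qquad \sum_a\alpha_a\langle u_a,x\rangle u_a=x\ \text{ on }V,\qquad|\langle u_a,x\rangle|\le1\ \text{ on }K.$$
On $E$, the functional $c\mapsto\langle u_a,\widehat Yc\rangle$ is bounded by $\|c\|_1$. By the Hahn–Banach theorem, it equals $\phi_a^\top c$ for some $\phi_a\in[-1,1]^L$.

Set $Fc=\sum_a\alpha_a(\phi_a^\top c)u_a$, which equals $\widehat Yc$ on $E$. If $\langle v,v\rangle=1$, then
$$\langle Fe_k,v\rangle\le\Big(\sum_a\alpha_a\Big)^{1/2}\Big(\sum_a\alpha_a\langle u_a,v\rangle^2\Big)^{1/2}=\sqrt m .$$
So $Fe_k/\sqrt m$ lies in the ellipsoid, and hence in $K$. ∎

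The fourth root comes from using $F$ in only one argument of a quadratic form. The other argument can be extended without loss.

**Lemma 3** *Let $G\succeq0$ act on $S$, and let $R_G^2=\max_{x\in K}x^\top Gx$. There is a symmetric $H$ such that*
$$c^\top Hc=(\widehat Yc)^\top G\,\widehat Yc\quad(c\in E),\qquad\|H\|_{\max}\le\sqrt m\,R_G^2 .$$

**Proof.** For $c\in E$ we have $\widehat Yc\in\|c\|_1K$. Lemma 2 and the Cauchy–Schwarz inequality for $G$ give
$$|(Fe_k)^\top G\,\widehat Yc|\le\sqrt m\,R_G^2\,\|c\|_1 .$$
By the Hahn–Banach theorem, this functional equals $h_k^\top c$ on $E$, with $\|h_k\|_\infty\le\sqrt mR_G^2$. Let $H_0$ have rows $h_k^\top$. On $E$,
$$c^\top H_0c=(Fc)^\top G\,\widehat Yc=(\widehat Yc)^\top G\,\widehat Yc .$$
Take $H=(H_0+H_0^\top)/2$. ∎

Such a matrix certifies the lower bound $\|x\|_{\widehat Y}^2\,\|H\|_{\max}\ge x^\top Gx$ on $V$.

### 3.3. A sufficient and nearly necessary condition

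We can now state the main result. It makes no assumption on the angles, the norms of the points or their distribution, and the subspaces may intersect.

**Theorem 1** *For every data set, $\kappa\le\Lambda$. In particular, recovery holds in $S$ whenever $\Lambda<1$. Moreover:*

*(a) $\Lambda\le\omega\le\zeta$.*

*(b) $\Lambda\le\sqrt m\,\kappa$. In particular, $\Lambda=0$ for independent subspaces.*

*(c) $\Lambda\le3\,m^{1/4}\sqrt{\log(2M)}\ \kappa^*$.*

*(d) If $O$ is a uniformly random orthogonal map of $S$ and $0<\varepsilon<1$, then with probability at least $1-\varepsilon$,*
$$\kappa(O)\le\Lambda(O)\le C\varepsilon^{-2}\,m^{1/4}\sqrt{\log(2M)}\ \kappa(O).$$

**Proof.** Let $(B,H,q)$ be feasible, $\nu\in Q$ and $x\in K$. Write $x=\widehat Yc$ with $c\in E$ and $\|c\|_1\le1$. By (5),
$$\nu^\top x=\nu^\top YBc+\nu^\top(\widehat Y-YB)c\le\max_k\|Be_k\|_1+\tfrac12(\|q\|_1+\|H\|_{\max}).$$
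Hence $\kappa\le\Lambda$.

For (a), let $Be_k$ be a cheapest representation of $Pz_k$ in $Y$. Then $YB=\widehat Y$ on $E$, so $(B,0,0)$ is feasible with value $\omega$.

If $m=0$, then $\widehat Y$ vanishes on $E$, so $\Lambda=0$ in every orientation and the remaining claims hold. Assume $m\ge1$. For (b), repeat the argument for (a) with $Fe_k$ in place of $Pz_k$. Lemma 2 gives $\|Fe_k\|_Y\le\sqrt m\,\kappa$.

For (c), suppose that $c^\top Hc\ge(\widehat Yc)^\top\Sigma_p^{-1}\widehat Yc$ on $E$. For all $t>0$ we have $2\nu^\top x\le t\,\nu^\top\Sigma_p\nu+t^{-1}x^\top\Sigma_p^{-1}x$, so $(0,H/t,tp)$ is feasible. Optimizing over $t$ gives
$$\Lambda\le\|H\|_{\max}^{1/2}. \tag{7}$$
Take $p$ from Lemma 1 and put $T=\Sigma_p^{-1/2}$. Replacing $Y$ by $OY$ replaces $\Sigma_p$ by $O\Sigma_pO^\top$ and leaves $K$ unchanged. So Lemma 3 and (7) give, for every $O$,
$$\Lambda(O)\le m^{1/4}f(O^\top),\qquad f(Z):=\max_{x\in K}|TZx|. \tag{8}$$
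Since $f(I)\le\sqrt{2\lambda}\,R/r$, part (c) follows from (2).

For (d), let $h_K(v)=\max_{x\in K}x^\top v$ and $w_K^2=\mathbb E\,h_K(g)^2$, and put
$$b=d^{-1/2}\max\{w_K/r,\ Rw_Y\}.$$
We compare both $f(O^\top)$ and $\kappa(O)$ with $b$.

Let $\Gamma$ be a standard Gaussian $d\times d$ matrix acting on $S$. We use the standard comparison through its polar decomposition $\Gamma=U|\Gamma|$. The factor $U$ is uniform and independent of $|\Gamma|$, and $\mathbb E|\Gamma|=aI$ for a scalar $a$. Hölder's inequality gives
$$d^6=(\mathbb E\operatorname{tr}|\Gamma|^2)^3\le(\mathbb E\operatorname{tr}|\Gamma|)^2\,\mathbb E\operatorname{tr}|\Gamma|^4=(ad)^2d^2(2d+1),$$
so $a\ge\sqrt{d/3}$. As $f$ is a seminorm, Jensen's inequality gives $a\,\mathbb Ef(U)\le\mathbb Ef(\Gamma)$.

Chevet's inequality [17] states that
$$\mathbb E\max_{x\in K}|T\Gamma x|\le\|T\|\,\mathbb Eh_K(g)+R\,\mathbb E|Tg| .$$
By Lemma 1, the right side is at most $2\sqrt{2\lambda d}\,b$. Markov's inequality now shows that
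$$f(O^\top)\le4\sqrt{6\lambda}\,b/\varepsilon\quad\text{with probability at least }1-\varepsilon/2. \tag{9}$$

Next choose $x_0\in K$ and $\nu_0\in Q$ of largest norm. By (2), $\kappa(O)$ is at least $\|O^\top x_0\|_Y$ and at least $h_K(O\nu_0)$. One of these two variables has the law of $\psi(v)$, where $v$ is uniform on the unit sphere of $S$ and $\psi$ is a seminorm with $\mathbb E\psi(v)^2=b^2$.

The inequalities of Latała [18] and Borell [17] give
$$\Pr\{\psi(X)\le t\,(\mathbb E\psi(X)^2)^{1/2}\}\le Ct$$
for every log-concave random vector $X$ with $\mathbb E\psi(X)^2>0$. Take $X$ uniform in the unit ball and $v=X/|X|$. Then $\psi(X)\le\psi(v)$ and $\mathbb E\psi(X)^2\ge b^2/3$. Hence $\kappa(O)\ge\varepsilon b/C$ with probability at least $1-\varepsilon/2$. Together with (8) and (9), this proves (d). ∎

Part (a) shows that Theorem 1 contains the theorem of [1] and the universal dual condition. Parts (b)–(d) say that whenever recovery holds with enough margin, the program finds a proof of it. Neither quantity in (3) has this property. For two distinct nonorthogonal lines $\kappa^*=0$, while $\omega$ and $\zeta$ are positive.

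Part (d) covers any rotation-invariant law for $Y$, such as uniform sampling from the sphere of $S$, with the other points fixed arbitrarily. Part (c) needs only stability under small rotations. To see this, choose signs so that $x_0^\top\nu_0\ge0$. For $0<\delta\le\pi/2$, turning $\nu_0$ toward $x_0$ by an angle at most $\delta$ already gives $\kappa(O)\ge\kappa^*\sin\delta$.

One feasible point gives a closed-form condition in the style of [1].

**Corollary 1** *Suppose that $\theta>0$, and let*
$$\mu=\frac{1}{\sin^2\theta}\,\max_{k\ne l}\big|z_k^\top(P-\cos^2\theta\, I)z_l\big| .$$
*Then $\Lambda\le\sqrt{d\mu}/\sigma$. In particular, recovery holds if $\sigma>\sqrt{d\mu}$.*

**Proof.** On $E$, the quadratic form of $\widehat Y^\top(P-\cos^2\theta\,I)\widehat Y/\sin^2\theta$ equals $|\widehat Yc|^2$. The diagonal of this matrix is nonpositive, so deleting it can only increase the form. Let $H$ be $d/\sigma^2$ times the resulting matrix. If $p$ is uniform on the $d$ columns attaining $\sigma$, then $\Sigma_p^{-1}\preceq(d/\sigma^2)I$. Now apply (7). ∎

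## 4. SHARPNESS OF THE CONDITION

All results in this section use the same arrangement. For $n\ge3$, let
$$v_j=\frac{ne_j-\mathbf 1}{\sqrt{n(n-1)}}\in\mathbb R^n,\qquad S_j=v_j\otimes\mathbb R^d,\qquad Y_j=v_j\otimes G_j,$$
where the columns of $G_j$ are unit vectors spanning $\mathbb R^d$. These subspaces are disjoint, with $\cos\theta=1/(n-1)$ and $m=d$. Up to scale, the only linear relation among the $v_j$ is $\sum_jv_j=0$. Therefore
$$\|v_i\otimes u\|_{Y_i}=\|u\|_{G_i},\qquad\|v_i\otimes u\|_{\widehat Y_i}=\sum_{j\ne i}\|u\|_{G_j}. \tag{10}$$
Below, "with high probability" means with probability tending to one as $d\to\infty$.

### 4.1. Gain over the earlier conditions

Let $d\ge64$ be a power of four. There are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [19]. For $3\le n\le\sqrt d+1$, let each $G_j$ consist of two of these bases, with no basis used twice.

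If $u$ is a column of $G_j$ with $j\ne i$, then $\sqrt d\,v_i\otimes u\in Q$. Hence $\zeta\ge\omega\ge\sqrt d/(n-1)\ge1$, and both conditions in (3) fail for every subspace.

In Corollary 1 we have $\sigma=1$. Two points from the same subspace contribute zero to $\mu$, and two points from different subspaces contribute $(\cos^2\theta+\cos^3\theta)/(\sqrt d\sin^2\theta)$. Thus
$$\Lambda^2\le\frac{\sqrt d}{(n-1)(n-2)} .$$
Recovery is therefore certified in every subspace once $n\ge d^{1/4}+2$. Removing one point of $Y_i$ leaves a full basis, so the same bound covers the programs solved by SSC.

### 4.2. Limit of the semidefinite program

**Proposition 1** *Let $n=3$, and let $G_1,G_2,G_3$ be independent uniformly random orthogonal matrices. With high probability, the subspace $S_1$ has $\kappa\le\kappa^*\le C$ and $\Lambda\ge d^{1/4}/2$.*

**Proof.** Kashin's theorem [17] states that, with high probability, $\|G_2^\top u\|_1+\|G_3^\top u\|_1\ge\sqrt d\,|u|/C$ for all $u$. Since $r=d^{-1/2}$, (2) and (10) give $\kappa^*\le C$. With high probability, all entries of $G_1^\top G_2$ and $G_1^\top G_3$ are also at most $d^{-1/4}$ in absolute value.

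Let $(B,H,q)$ be feasible, and put $\eta=\max_k\|Be_k\|_1$ and $t=2d^{3/4}$. For a standard Gaussian $g\in\mathbb R^d$, substitute
$$\nu=t\,v_1\otimes g,\qquad c=-(G_2^\top g,\ G_3^\top g)\in E$$
into (5), and take expectations over $g$. We have
$$\mathbb E\,\nu^\top\widehat Yc=td,\qquad|\mathbb E\,\nu^\top YBc|\le t\cdot2d\cdot\eta d^{-1/4}=t^2\eta,$$
$$\mathbb E(y_l^\top\nu)^2=t^2,\qquad\sum_{k,l}|\mathbb Ec_kc_l|\le2d+2d^{3/2}\le t^2 .$$
Hence $2td\le t^2(2\eta+\|q\|_1+\|H\|_{\max})$, which gives $\Lambda\ge d/t$. ∎

The exponent in parts (c) and (d) is thus exact, already for three disjoint subspaces.

### 4.3. Limit of all efficient conditions

The *planted clique hypothesis* concerns two distributions on graphs: $G(N,1/2)$, and the same graph with a clique added on $\lceil N^{1/2-\alpha}\rceil$ random vertices. It states that for each fixed $0<\alpha<1/2$, no randomized polynomial-time algorithm distinguishes them with error probability tending to zero.

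**Theorem 2** *Assume the planted clique hypothesis, and fix $0<\varepsilon<1/4$. Consider labeled data of equal norm on disjoint subspaces of common dimension $d$. No randomized polynomial-time algorithm distinguishes between the cases*

*(A) $\kappa^*\le d^{-1/4+\varepsilon}$ for every subspace;*

*(B) recovery fails in $S_1$.*

**Proof.** Take a graph on $N$ vertices, and put
$$d=\lfloor N/5\rfloor,\qquad n=\lceil d^{1/4-\varepsilon/2}\rceil,\qquad k=\lceil N^{1/2-\varepsilon/2}\rceil .$$
Fix disjoint vertex sets $I_0,\dots,I_4$ of size $d$, and disjoint subsets $J_1,\dots,J_n$ of $I_4$ of size $\lfloor d/n\rfloor$. For $\rho\in I_0$, let $a_{\rho w}=1$ if $\rho w$ is an edge, and $a_{\rho w}=-1$ otherwise.

The matrix $G_j$ has rows indexed by $\rho\in I_0$ and columns indexed by $(w_1,w_2,w_3,w_4)\in I_1\times I_2\times I_3\times J_j$. Its entries are
$$d^{-1/2}\,a_{\rho w_1}a_{\rho w_2}a_{\rho w_3}a_{\rho w_4}.$$
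In $G_1$ only, we also multiply each row by an independent random sign $\xi_\rho$. Each $G_j$ has $M=d^3\lfloor d/n\rfloor$ columns. The data set has at most $d^4$ points and is integral up to a common scale factor.

*A bound valid in both cases.* The matrix $(d/M)G_jG_j^\top$ has unit diagonal. Up to sign, its $(\rho,\rho')$ entry is the product of the averages of $a_{\rho w}a_{\rho'w}$ over $I_1$, $I_2$, $I_3$ and $J_j$. By Hoeffding's inequality, with high probability the first three averages are $O(\sqrt{\log d/d})$ for all $\rho\ne\rho'$. Planting changes each of them by at most $2k/d=o(d^{-1/2})$.

The absolute off-diagonal row sums are therefore $o(1)$, so $G_jG_j^\top/M\succeq I/(2d)$. By (6) with uniform weights,
$$\|u\|_{G_j}\le\sqrt{2d}\,|u|\quad\text{for all }u\text{ and }j. \tag{11}$$
In particular, $1/r\le\sqrt{2d}$ for every subspace.

*No planted clique.* Let $G=[G_1,\dots,G_n]$. The rows of $\sqrt d\,G$ are independent evaluations of distinct multilinear monomials in uniform signs. These monomials form an orthonormal system bounded by one.

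For such a system with at most $d^4$ functions, [20, Theorem 12.31] gives the following with high probability. For $s=\lfloor d/(C\log^4d)\rfloor$, every $s$-sparse vector $c$ satisfies
$$\tfrac12|c|^2\le|Gc|^2\le\tfrac32|c|^2. \tag{12}$$

Suppose that $u=G_jc'=G_{j'}c''$ with $j\ne j'$. Then $c=(c',-c'')$, padded with zeros, lies in the kernel of $G$. Split $c$ into blocks $c^0,c^1,\dots$ of $s$ entries, in decreasing order of magnitude. Each entry of a block is at most the mean magnitude of the preceding block, so
$$\sum_{h\ge1}|c^h|\le\|c\|_1/\sqrt s .$$
From $Gc^0=-\sum_{h\ge1}Gc^h$ and (12), we get $|c^0|\le\sqrt3\,\|c\|_1/\sqrt s$. Applying (12) to the part of each block that belongs to $c'$ gives
$$|u|\le\sqrt{3/2}\,\sum_{h\ge0}|c^h|\le4\|c\|_1/\sqrt s .$$

Thus $\|u\|_{G_j}+\|u\|_{G_{j'}}\ge\sqrt s\,|u|/4$. Averaging over pairs in (10) gives $R\le8/((n-1)\sqrt s)$. By (2) and (11), every subspace has $\kappa^*\le C\log^2d/n$. So (A) holds for large $d$.

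*Planted clique.* With high probability, the clique has at least $k/10$ vertices in each of $I_0,\dots,I_3$. It also meets every $J_j$, since $k/n\ge d^{1/4}/C$. Let $u\in\{0,1\}^d$ be the indicator of its vertices in $I_0$.

For $j\ne1$, fix a clique vertex $w_4\in J_j$, and average the columns of $G_j$ over all clique vertices $w_1\in I_1$, $w_2\in I_2$, $w_3\in I_3$. The result is $(u+e)/\sqrt d$, where $e$ vanishes on the clique rows. On any other row, $|e_\rho|$ is the absolute value of a product of three averages, each of at least $k/10$ independent signs. So, with high probability and for all $j\neq 1$ at once,
$$|e|\le C\sqrt d\,(\log d/k)^{3/2}\le1 .$$
By (11), $\|u\|_{G_j}\le\sqrt d+\sqrt{2d}\le3\sqrt d$.

For $G_1$, Hoeffding's inequality in the signs $\xi_\rho$ and a union bound over the columns give $\|G_1^\top u\|_\infty\le4|u|\sqrt{\log d/d}$ with high probability. Hence
$$\|u\|_{G_1}\ge\frac{|u|^2}{\|G_1^\top u\|_\infty}\ge\frac{\sqrt{dk/10}}{4\sqrt{\log d}} .$$
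By (10), the subspace $S_1$ has
$$\kappa\ge\frac{\sqrt{k/10}}{12\,n\sqrt{\log d}}\ge\frac{d^{\varepsilon/4}}{C\sqrt{\log d}}>1$$
for large $d$. So (B) holds. An algorithm separating (A) from (B) would contradict the hypothesis with $\alpha=\varepsilon/2$. ∎

By Theorem 1, our program separates failure of recovery from the case $\kappa^*\le d^{-1/4}/(6\sqrt{\log(2M)})$. The instances above have $M\le d^4$, so under the hypothesis no efficient sufficient condition improves this guarantee by a power of $d$. Since $\kappa\le\kappa^*$, the exact criteria of [3, 6, 7] are also hard to approximate within $d^{1/4-\varepsilon}$.

One question remains open. For a single adversarial orientation of $Y$, Theorems 1(b) and 2 place the best exponent for approximating $\kappa$ between $1/4$ and $1/2$, and we do not determine it.
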